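# Tunable Quantum Neural Networks Trained One Measurement at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tunable quantum neural network of Pham Ngoc and Wiklicky learns a Boolean function by finding all of its errors and then switching the corresponding gates. We ask what happens when each error is corrected as soon as it is measured. Let $N=2^n$ be the number of inputs. The worst-case number of updates is exactly the number $L(f)$ of chains of the Boolean lattice that start in $f^{-1}(1)$, which can be superpolynomial in $N$. With the uniform superposition, every target with $L(f)\to\infty$ is learned after $(1+o(1))N\ln L(f)$ measurements. For almost all targets we obtain the finer value $N(n\ln n+n\ln\ln n+o(n))$, and we show that asymptotically one quarter of these measurements, in expectation, cause an update. A vanishing perturbation of the superposition reduces the number of measurements to $(1+o(1))N\ln N$, and no fixed superposition does better.

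## 1 Introduction

A tunable quantum neural network [1] is a circuit with one multi-controlled $\mathbf X$ gate for each monomial of the algebraic normal form. Its training rule switches the gate indexed by each misclassified input. If all errors are known at every step, the rule terminates within $n+1$ steps. Finding all errors is the expensive part: the procedure in [1] uses a doubly exponential number of measurements, and later work turns to amplitude amplification [2, 3].

The rule can also be run without ever finding the whole error set. One measures every qubit and, if the outcome is an error, switches its gate at once. This learner needs no memory apart from the gates. However, each correction changes the output on an entire subcube and may undo earlier work. Treating one Hamming weight after another, as in [1], shows that $O(Nn^2)$ measurements suffice, while coupon collecting shows that $\Omega(Nn)$ are usually necessary. We determine the actual cost, which differs from both bounds.

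The closest process that we know of is the Klee–Minty game, in which a random 1 of a binary word is flipped together with all bits to its right. It describes the Random-Edge simplex rule on the Klee–Minty cube. For a random word of length $N$, Gärtner, Henk and Ziegler [4] placed the expected number of moves between $\Omega(N^2/\ln N)$ and $O(N^2)$. Balogh and Pemantle [5] proved that it is $\Theta(N^2)$. Our process is the same game with the total order replaced by the Boolean lattice. The general bound for Random-Edge on decomposable orientations (see [6]) gives $O(N^2)$ updates. We show that the answer for almost all targets is $(\frac14+o(1))Nn\ln n$. We have not found an earlier study of this case.

Our upper bounds come from last-passage percolation. The lower bounds are harder because errors cancel modulo 2, so that adding errors can shorten the training. We use the continuous-time viewpoint of [5], a second moment over directed paths of the hypercube as in Fill and Pemantle [7], and the change of measure along a path that is standard for branching random walks [8].

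## 2 The Errors of a Tunable Network

Let $\mathbb B=\{0,1\}$ and order $\mathbb B^n$ coordinatewise. The Hamming weight of $x$ is $|x|$, and its *depth* is $n-|x|$. We write ${\uparrow}x=\{y:y\ge x\}$ and ${\downarrow}x=\{y:y\le x\}$. A *chain* is a nonempty totally ordered subset, and a *path* is a chain whose weights are consecutive.

For each $u\in\mathbb B^n$ the network has a gate $\mathbf G_u$. This gate is either the identity or the gate that flips the read-out qubit on the inputs $x\ge u$. The product of these gates is $\mathbf{TNN}$. Given a target $f$, let $E$ be the set of inputs on which the network is wrong. Initially all gates are identities, so $E=f^{-1}(1)$. Switching $\mathbf G_x$ has the effect
$$E\longmapsto E\,\triangle\,{\uparrow}x .$$
We call this an *update at $x$*, and allow it only when $x\in E$.

Two facts will be used throughout. The errors in ${\downarrow}y$ evolve as those of a network on $|y|$ bits. Also, the least weight of an error never decreases.

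The next lemma says that few updates can remove many errors at once. On a total order, the sum in part (a) can grow like a harmonic number.

**Lemma 2.1.** *Let $E$ be a nonempty subset of a cube of dimension at most $n$. Put $R=|E|$ and $R_x=|E\triangle{\uparrow}x|$.*

*(a) We have $\sum_{x\in E,\,R_x>0}1/R_x\le6$.*

*(b) For each fixed $0<\varepsilon\le\frac12$ there is $K=n^{O(1)}$, with $K\ge 1$ and independent of $E$, such that*
$$\sum_{x\in E}\frac1{\max(R_x,K)}\le1+3\varepsilon .$$

*Proof.* (a) For distinct $x,x'$, the intersection of ${\uparrow}x$ and ${\uparrow}x'$ is at most half of the larger set. Hence $|{\uparrow}x\triangle{\uparrow}x'|\ge|{\uparrow}x|/2$. Let $x'$ minimise $R_{x'}$ over $E$. For every other $x\in E$, the triangle inequality gives $2R_x\ge|{\uparrow}x|/2$, and so $R\le R_x+|{\uparrow}x|\le5R_x$. These inputs contribute at most 5, and $x'$ contributes at most 1.

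(b) Call $x$ *bad* if $R_x<(1-\varepsilon)R$. A bad input satisfies $|E\cap{\uparrow}x|>\varepsilon R$ and $|{\uparrow}x|<2R$. Take a maximal family of bad inputs whose up-sets pairwise share at most $\varepsilon^2R/2$ points. It has fewer than $q=\lceil2/\varepsilon\rceil$ members, since $q$ members would give
$$R>q\varepsilon R-\binom q2\frac{\varepsilon^2R}2\ge R .$$
Every other bad $x'$ violates the intersection condition with some member $x$. Their Hamming distance $d$ then satisfies
$$2^d=\frac{|{\uparrow}x|\,|{\uparrow}x'|}{|{\uparrow}x\cap{\uparrow}x'|^2}<\frac{16}{\varepsilon^4}.$$
There are therefore at most $q(n+1)^{\log_2(16/\varepsilon^4)}$ bad inputs. Let $K$ be this bound divided by $\varepsilon$. The bad inputs contribute at most $\varepsilon$, and the others at most $1/(1-\varepsilon)\le1+2\varepsilon$. ∎

## 3 Learning Algorithm

Let $\mathbf O(f)|x\rangle|r\rangle=|x\rangle|r\oplus f(x)\rangle$ and $|\Psi\rangle=\sum_x\alpha_x|x\rangle|0\rangle$. Until Section 7 we take $\alpha_x=N^{-1/2}$.

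> **Algorithm 1.** Set all gates to $\mathbf I$ and repeat the following *shot*.
> 1. Measure all qubits of $\mathbf O(f)\,\mathbf{TNN}\,|\Psi\rangle$, obtaining $(x,r)$.
> 2. If $r=1$, switch $\mathbf G_x$.

Each shot draws an independent input $x$ with probability $|\alpha_x|^2$ and updates at $x$ if $x\in E$. Let $S$ and $U$ be the numbers of shots and updates made until $E$ is empty.

### 3.1 Example

Take $n=2$ and the constant target $\mathbf 1$. If the first shot returns $00$, one update is enough. But the algorithm may also update successively at
$$11,\ 01,\ 11,\ 10,\ 11,\ 00,\ 11,\ 01,\ 11,\ 10,\ 11 .$$
This run has eleven updates, and $\mathbb B^2$ has eleven chains.

### 3.2 Termination and the Worst Case

Let $L(f)$ be the number of chains whose least element belongs to $f^{-1}(1)$.

**Theorem 3.1.** *The largest possible value of $U$ is $L(f)$.*

*Proof.* Let $u_y$ count the updates at $y$. Each of them makes $y$ correct, and only an update below $y$ can make it wrong again. Hence
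$$u_y\le f(y)+\sum_{x<y}u_x .$$
The number of chains that start in $f^{-1}(1)$ and end at $y$ satisfies this recursion with equality, so $U\le L(f)$.

Now always update at a maximal error. Each update below $y$ then makes $y$ wrong, and only an update at $y$ corrects it. Thus equality holds for every $y$. ∎

For $n\ge1$ the maximum over all targets is $L(\mathbf 1)=4B_n-1\sim2\,n!/(\ln2)^{n+1}$, where $B_n$ is the ordered Bell number.

## 4 The Number of Shots for an Arbitrary Target

The answer will be expressed through the weight enumerator of the target:
$$W_f(t)=\sum_{f(x)=1}t^{\,n-|x|},\qquad \theta(f)=\max\bigl(\{0\}\cup\{t\ge0:W_f(t)\ge e^t\}\bigr).$$

Give each input an independent Poisson clock of rate 1, and treat a ring at $x$ as a shot returning $x$. Let $E_t$ be the error set at time $t$, and let $T$ be the time at which it becomes empty. Given $S$, the variable $NT$ is a sum of $S$ independent standard exponentials. Therefore
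$$\mathbb E\,|S/N-T|\le\sqrt{\mathbb ET/N},\tag{1}$$
and it is enough to study $T$. We also record that a sum of $d$ independent standard exponentials exceeds $s\ge2d$ with probability at most
$$2s^{d-1}e^{-s}/(d-1)!.\tag{2}$$

### 4.1 Upper Bound

Let $\tau_y$ be the time of the last update in ${\downarrow}y$, and let $\sigma_y$ be the time of the last update strictly below $y$. Either is 0 if there is no such update. Extend the clocks to negative times, where their rings have no effect. Let $\sigma_y+\omega_y$ be the first ring of $y$ after $\sigma_y$, and $\sigma_y-\omega'_y$ its last ring before $\sigma_y$. We call $\omega_y$ the *delay* of $y$. The delay of a path is the sum of the delays of its elements.

The time $\sigma_y$ depends only on clocks strictly below $y$. Revealing the clocks in order of weight shows that all the $\omega_y$ and $\omega'_y$ are independent standard exponentials. It also shows that those with $|y|>a$ are independent of the clocks of weight at most $a$. Finally,
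$$\tau_y\le\sigma_y+\omega_y,\qquad \sigma_y=\max\{\tau_z: z\text{ is a lower neighbour of }y\},\tag{3}$$
where the empty maximum is 0.

**Lemma 4.1.** *If $t\ge8$ and $W_f(t)\le e^t$, then $\deg W_f\le t/\ln t$ and $\mathbb E(T-t)_+\le4$.*

*Proof.* The degree bound follows from $t^{\deg W_f}\le e^t$. In particular $\deg W_f\le t/2$, so $W_f(t+s)\le e^{t+s/2}$ for $s\ge0$.

Trace (3) downwards from the top input until reaching an $x$ with $\sigma_x=0<\tau_x$. Such an $x$ has $f(x)=1$. Thus $T$ is at most the largest delay of a path from $f^{-1}(1)$ to the top. An input of depth $k$ starts $k!$ such paths, and each of their delays has density $r^ke^{-r}/k!$. Consequently
$$\mathbb P(T>t+s)\le\int_{t+s}^\infty W_f(r)e^{-r}\,dr\le2e^{-s/2}.$$
Integrating over $s$ finishes the proof. ∎

### 4.2 Lower Bound

We first show that cancellations cannot make errors disappear much faster than at rate 1. Let $\mathcal F_a$ be generated by the clocks of weight less than $a$. Given $\mathcal F_a$, the inputs of weight $a$ evolve independently. Put $p_y(t)=\mathbb P(y\in E_t\mid\mathcal F_{|y|})$.

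**Lemma 4.2.** *Suppose that ${\downarrow}y$ contains an initial error, and let $\ell\ge1$. With probability at least $1-18/\ell$,*
$$p_y(t)\ge\frac{e^{-t}}{4\ell^3}\qquad\text{for all }t\ge\ell .$$

*Proof.* Work in the cube ${\downarrow}y$, where every update changes the status of $y$. Let $\zeta$ be the first time at which either no error remains or $y$ has been wrong for a total time $1/\ell$.

The empty set can be reached only while $y$ is wrong, and at rate at most 1. So the first alternative has probability at most $1/\ell$.

An initial period in which $y$ is correct has mean length at most 1. Each later such period before $\zeta$ begins with an update at some $x$, made while $y$ is wrong, and has mean length $1/R_x$. By Lemma 2.1(a), these later periods have expected total length at most $6/\ell$. Hence $\mathbb E\zeta\le1+7/\ell\le8$.

It follows that $y$ is wrong for a total time at least $1/\ell$ during $[0,\ell]$, except with probability $9/\ell$. By Markov's inequality, $\int_0^\ell p_y\ge1/(2\ell)$ except with probability $18/\ell$.

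Between updates below $y$ we have $p_y'=-p_y$, and each such update replaces $p_y$ by $1-p_y$. Therefore $v=p_y(1-p_y)$ is continuous, with $v(0)=0$ and $v'=-v+p_y^2$. For $t\ge\ell$ this gives
$$p_y(t)\ge v(t)\ge e^{-t}\int_0^\ell p_y(s)^2\,ds .$$
The Cauchy–Schwarz inequality now yields the claim. ∎

**Corollary 4.1.** *Let $A$ be a nonempty set of inputs of equal weight, each satisfying the hypothesis of Lemma 4.2. For $t\ge\ell\ge1$, put $m=|A|e^{-t}/(8\ell^3)$. Then*
$$\mathbb P\bigl(|A\cap E_t|\le m/2\bigr)\le36/\ell+e^{-m/8}.$$

*Proof.* Except with probability $36/\ell$, the conclusion of Lemma 4.2 holds for at least half of $A$. Apply the Chernoff bound conditionally on the lower clocks. ∎

The second ingredient says that one deep error forces a long training, whatever the other errors are. It is proved in Appendix A.

**Lemma 4.3.** *There is an absolute constant $C$ with the following property. If some initial error has depth at least $k$, then $\mathbb ET\ge\Lambda(k)$, where $\Lambda(0)=\Lambda(1)=0$ and*
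$$\Lambda(k)=\max\{0,\ k\ln(k\ln k)-Ck\}\qquad(k\ge2).$$

**Theorem 4.1.** *For every $n$ and every target with $\theta=\theta(f)\ge8$,*
$$\mathbb E\,|S/N-\theta|=O\!\left(\frac\theta{\ln\theta}\right),\qquad 0\le\theta-\ln L(f)=O\!\left(\frac{\theta\ln\ln\theta}{\ln\theta}\right),$$
*with absolute constants. In particular, $S/(N\ln L(f))\to1$ in mean whenever $L(f)\to\infty$.*

*Proof.* Lemma 4.1 gives $\mathbb E(T-\theta)_+\le4$. For the first estimate it remains, by (1), to bound $\mathbb ET$ from below when $\theta$ is large.

Write $W_f(t)=\sum_jA_jt^j$ and choose $k$ with $A_k\theta^k\ge e^\theta/\theta$. Put $t=\ln A_k-2\ln\theta$ if $\ln A_k\ge3\ln\theta$, and $t=0$ otherwise. With probability $1-O(1/\ln\theta)$ there is an error of depth $k$ at time $t$. This is trivial for $t=0$, and otherwise follows from Corollary 4.1 with $\ell=\ln\theta$. The Markov property and Lemma 4.3 give
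$$\mathbb ET\ge\bigl(1-O(1/\ln\theta)\bigr)\bigl(t+\Lambda(k)\bigr),\qquad t\ge\theta-k\ln\theta-4\ln\theta .$$
It suffices to check that $k\ln\theta-\Lambda(k)\le O(\theta/\ln\theta)$. This is clear for $k\le\sqrt\theta$. For larger $k$, put $M=2\theta/\ln\theta$. The difference is then at most $k\ln(M/k)+Ck\le M/e+CM$.

We turn to $L(f)$. An input of depth $j$ starts between $j!$ and $2^jj!$ chains. Since $2\deg W_f\le\theta$, we have $L(f)\le W_f(\theta)=e^\theta$. Conversely, $L(f)\ge A_k(k/e)^k$, so
$$\theta-\ln L(f)\le\ln\theta+k\ln(e\theta/k),$$
where the last term is 0 if $k=0$. This term increases with $k\le\theta/\ln\theta$, which gives the second estimate.

Finally, a bound on $\theta$ bounds the number and the depths of the positive inputs. Thus $L(f)\to\infty$ implies $\theta\to\infty$. ∎

So the typical number of shots per input is asymptotically the logarithm of the worst-case number of updates.

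## 5 The Number of Shots for a Typical Target

For most targets, Theorem 4.1 leaves an uncertainty of order $n$ in $T$. We remove it under the condition
$$f(u)=1\quad\text{for some }u\text{ with }|u|\le n^{1/4}.\tag{4}$$
Almost all Boolean functions satisfy (4). So does every nonzero polynomial of degree at most $n^{1/4}$, as one sees by evaluating it at the index of a minimal monomial.

**Lemma 5.1.** *Assume (4) and fix $0<\varepsilon<1/10$. Put $a=\lceil n^{1/3}\rceil$, $b=\lfloor e^{-3\varepsilon}n\rfloor$ and $\mu=\ln(n\ln n)-\varepsilon$. With probability $1-O(n^{-1/4})$, there is an error of weight at most $b$ at time $(b-a)(\mu-\varepsilon)$.*

The proof, given in Appendix A, finds a very slow path. An error travelling along it arrives at each input after all other activity below that input has ended, so nothing can cancel it.

**Theorem 5.1.** *Uniformly over the targets satisfying (4),*
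$$\mathbb E\,\bigl|S/N-n\ln n-n\ln\ln n\bigr|=o(n).$$

*Proof.* Fix $\varepsilon$ and let $t=n\ln(n\ln n)+\varepsilon n$. For large $n$ we have $W_f(t)\le(1+t)^n\le e^t$, so $\mathbb E(T-t)_+\le4$. On the other hand, Lemmas 5.1 and 4.3 give
$$\mathbb ET\ge\bigl(1-O(n^{-1/4})\bigr)\bigl((b-a)(\mu-\varepsilon)+\Lambda(n-b)\bigr).$$
For large $n$ the right side is at least $n\ln(n\ln n)-C'\varepsilon\ln(1/\varepsilon)\,n$, with $C'$ absolute. Since $\varepsilon$ is arbitrary, the result follows from (1). ∎

In particular, the constant function $\mathbf 1$, which needs a single gate, takes as long to learn as a random function.

## 6 The Number of Updates

Let $V_y$ be the total time during which $y$ is wrong. Each error is updated at rate 1, so $\mathbb EU=\sum_y\mathbb EV_y$. We show that an input is wrong about half of the time until it settles.

**Lemma 6.1.** *Uniformly in $f$ and $y$, we have $\mathbb EV_y=\frac12\mathbb E\tau_y+o(n\ln n)$.*

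*Proof.* Work in the cube ${\downarrow}y$ and measure depths within it. Fix $\varepsilon$ and take $K$ from Lemma 2.1(b). Let $B$ be the time spent with $0<R<K$, where $R$ is the current number of errors.

Every update changes the status of $y$. The generator of the process therefore sends the function $\mathbf 1_{y\in E}/\max(R,K)$ to
$$\mathbf 1_{y\notin E}\sum_{x\in E}\frac1{\max(R_x,K)}-\mathbf 1_{y\in E}\min(1,R/K).$$
Dynkin's formula up to time $\tau_y$ gives
$$\mathbb EV_y-\mathbb EB\le(1+3\varepsilon)\,\mathbb E(\tau_y-V_y)+1 .$$
The function $\mathbf 1_{y\notin E}/\max(R,K)$ gives the same inequality with $V_y$ and $\tau_y-V_y$ exchanged. Thus
$$|2\,\mathbb EV_y-\mathbb E\tau_y|\le3\varepsilon\,\mathbb E\tau_y+\mathbb EB+1 .$$
Lemma 4.1 gives $\mathbb E\tau_y=O(n\ln n)$, so it suffices to prove $\mathbb EB=o(n\ln n)$.

Let $\tau'$ be the first time at which no error has depth at least $\sqrt n$. The enumerator of the error set is then at most $(1+nt)^{\sqrt n}$. By Lemma 4.1, $\mathbb E(\tau_y-\tau')=O(\sqrt n\ln n)$.

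At any time $s<\tau'$, some error lies below at least $2^{\sqrt n}/(n+1)$ inputs of equal weight. Apply Corollary 4.1 from time $s$, with $t=\ell=\ln n$. The conditional probability that $R<K$ at time $s+\ln n$ is $O(1/\ln n)$. Integrating over $s$ gives
$$\mathbb EB\le\ln n+O(\mathbb E\tau'/\ln n)+O(\sqrt n\ln n)=O(n).\qquad∎$$

Let $d_f(y)=\max\{|y|-|x|:x\le y,\ f(x)=1\}$, with $d_f(y)=0$ if there is no such $x$.

**Theorem 6.1.** *Uniformly over all targets,*
$$\mathbb EU=\frac{\ln n}2\sum_yd_f(y)+o(Nn\ln n).$$
*In particular, $\mathbb EU=(\frac14+o(1))Nn\ln n$ for almost all targets, and for every target with $f(0\ldots0)=1$.*

*Proof.* Put $d=d_f(y)$. Lemma 4.3 gives $\mathbb E\tau_y\ge d\ln n-O(n)$. The enumerator of $f$ restricted to ${\downarrow}y$ is at most $2^nt^d$ for $t\ge1$. For large $n$, this is at most $e^t$ at $t=d\ln n+3n\ln\ln n$. Hence $\mathbb E\tau_y=d\ln n+O(n\ln\ln n)$ by Lemma 4.1, and Lemma 6.1 gives the formula.

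If $f(0\ldots0)=1$, then $d_f(y)=|y|$, whose average is $n/2$. Almost all targets are positive on at least $n/3$ inputs of weight 1. For these, $d_f(y)\ge|y|-1$ outside a fraction $2^{-n/3}$ of the inputs. ∎

The sequence of updates has the same law under any method that finds one uniformly random error at a time. For almost all targets, finding that error by amplitude amplification can therefore save at most a factor $4+o(1)$ in the expected number of oracle calls.

## 7 Choosing the Superposition

The superpositions of [1] favour inputs of small or large weight, in order to make the error set easier to estimate. A slight bias towards both extremes also helps Algorithm 1. Consider the nonnegative amplitudes given by
$$|\alpha_x|^2=\frac{1-1/n}{N}+\frac1{n(n+1)\binom n{|x|}}.\tag{5}$$
Their squared overlap with the uniform superposition is at least $1-1/n$.

**Theorem 7.1.** *With the superposition (5), every target is learned within $(1+o(1))N\ln N$ shots with probability $1-o(1)$. With any fixed superposition and any fixed $0<\varepsilon<1$, a uniformly random target is learned within $(1-\varepsilon)N\ln N$ shots with probability $o(1)$.*

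*Proof.* Give $y$ a clock of rate $r_y=N|\alpha_y|^2\ge1-1/n$. Then (3) holds with delays $\omega_y/r_y$, where the $\omega_y$ are independent standard exponentials. With probability $1-o(1)$, all $\omega_y$ are at most $n$.

If $\bigl||y|-n/2\bigr|\ge2\sqrt{n\ln n}$, Hoeffding's inequality gives $r_y\ge n^5$. These inputs contribute $o(1)$ to the delay of any path. The remaining band has $d=O(\sqrt{n\ln n})$ levels and is crossed by at most $Nn^d$ paths. By (2), with probability $1-o(1)$ each of them has $\sum\omega_y\le\ln N+3d\ln n$. Hence $T\le(1+o(1))\ln N$, which proves the first claim.

For the second, at least $\varepsilon N/2$ inputs have probability at most $(1+\varepsilon)/N$. Each remains unseen with probability at least $(1-o(1))N^{\varepsilon^2-1}$. These events are pairwise negatively correlated, so the number of unseen inputs tends to infinity in probability. Their gates are still identities, whereas the coefficients of the algebraic normal form of a random target are independent fair bits. ∎

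## 8 Conclusion

We have determined the cost of correcting the errors of a tunable network as they are measured. An adversary can force exactly $L(f)$ updates, while the uniform superposition needs about $N\ln L(f)$ shots. For a typical target this exceeds the coupon-collector cost by a factor asymptotic to $\log_2n$. That factor disappears when probability $1/n$ is spread evenly over the Hamming weights.

These results concern the switching rule. A learner that chooses its inputs can of course read the whole truth table with $N$ queries. We do not know the size of the fluctuations of $S$, or whether the error term of Theorem 4.1 is $o(\theta/\ln\theta)$ for every sequence of targets with $\theta\to\infty$.

## A Proofs

### Proof of Lemma 4.3

Put $q_j=\lceil\sqrt j\rceil$. An error set has *type $j$* if it has exactly $q_j$ errors of depth $j$ and none deeper. Let $\Phi_j$ be the infimum of $\mathbb ET$ over all such initial sets, in all dimensions.

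Consider a set of type $j$ with $j$ large, and write $q=q_j$. Its errors of depth $j$ are updated once each, at independent standard exponential times $s_1,\dots,s_q$. Let $M=\max_is_i$, and let $A$ be the number of errors of depth $j-1$ at time $M$.

Two inputs of depth $j$ share at most one upper neighbour. So each of the $q$ errors has at least $j-q+1\ge j/2$ upper neighbours that lie above none of the others. Such a neighbour of the $i$th error is wrong at time $M$ if its clock rings in $(0,s_i)$ but not in $(s_i,M]$. Given the $s_i$, these events are independent and have probabilities $(e^{s_i}-1)e^{-M}$. Thus $A$ dominates a sum of independent indicators whose mean is at least
$$\tfrac12\,jYe^{-M},\qquad Y=\sum_i(e^{s_i}-1).\tag{6}$$

The variables $\min(e^{s_i}-1,\sqrt q)$ have mean $\ln(1+\sqrt q)\ge\frac12\ln q$. By the Chernoff bound, $Y\ge\frac14q\ln q$ except with probability $e^{-\sqrt q\ln q/16}$. In that case $e^M\ge2$, so $Ye^{-M}\ge1-e^{-M}\ge\frac12$. A second Chernoff bound shows that, with overall probability at least $1-j^{-3}$,
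$$A\ge\tfrac14jYe^{-M}\ge\max\Bigl\{\frac j8,\ \frac{jq\ln q}{16}e^{-M}\Bigr\}.$$

On this event the process goes on to a set of type $j-1$. Reaching it takes an expected further time
$$\sum_{i=q_{j-1}+1}^A\frac1i\ \ge\ \ln(A/q)-1\ \ge\ \ln(j\ln j)-5-M .$$
Adding the time $M$ already spent, we obtain
$$\Phi_j\ge(1-j^{-3})\bigl(\ln(j\ln j)-5+\Phi_{j-1}\bigr).$$
Since $\prod_{i\ge j}(1-i^{-3})=1-O(j^{-2})$, iteration gives $\Phi_k\ge k\ln(k\ln k)-O(k)$.

Now take an arbitrary initial set. For $C$ large, $\Lambda$ is nondecreasing and vanishes at small arguments. We may therefore assume that the largest depth of an error is exactly $k$, and that $k$ is large.

If there are at least $q_k$ errors of depth $k$, the process passes through type $k$. If there are fewer, (6) still applies to them. We then have $M\ge k^{-1/4}$ with probability at least $1-k^{-1/4}$, and in that case the mean in (6) is at least $k^{3/4}/4$. So the process passes through type $k-1$ with probability $1-O(k^{-1/4})$. In both cases $\mathbb ET\ge k\ln(k\ln k)-O(k)$. ∎

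### Proof of Lemma 5.1

Throughout, $n$ is large and constants may depend on $\varepsilon$. Put
$$\delta=\varepsilon/4,\qquad D=\lceil25/\delta\rceil,\qquad g=\delta\ln n,\qquad\nu=\mu-g,\qquad t_*=\tfrac12a\ln n .$$

**Step 1: starting points.** Let $u$ be as in (4). A *candidate* is an input $x\ge u$ of weight $a$. It is a *seed* if
$$p_x(t_*)\ge e^{-t_*}/n\qquad\text{and}\qquad\sigma_x\le t_*-g .$$
The set of seeds is $\mathcal F_a$-measurable. By Lemma 4.2 with $\ell=n^{1/4}$, the first condition fails with probability $O(n^{-1/4})$. By (2) and (3), the second fails with probability at most $2t_*^ae^{g-t_*}=n^{-a/6+o(a)}$. Hence the event $\Omega$ that at least half of the candidates are seeds has probability $1-O(n^{-1/4})$.

On $\Omega$, let $\pi$ be the uniform law on paths $\gamma=(x_a,\dots,x_b)$ that start at a seed, where $|x_l|=l$. This law is at most twice the uniform law on paths starting at a candidate. It is also at most $2n^{|u|}=e^{o(a)}$ times the uniform law on all paths from weight $a$ to weight $b$.

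**Step 2: a change of measure.** Let $\partial\gamma$ consist of the inputs $z\notin\gamma$ such that $x_h<z<x_l$ for some $h,l$ with $l-h\le D+1$. Each such $z$ is within Hamming distance $D+1$ of $x_{|z|}$. Moreover, $\gamma\cup\partial\gamma$ has $O(j)$ elements of weight at most $j$.

For $a<l\le b$, write $\omega=\omega_{x_l}$ and $\omega'=\omega'_{x_l}$, and set
$$\phi_l=\mathbf 1_{\omega\ge g}\,\frac{e^{\omega-(\omega-g)/\nu}}\nu\cdot\frac{\mathbf 1_{\omega'\le g/4}}{1-e^{-g/4}} .$$
Define
$$Z_\gamma=\frac{\mathbf 1_{x_a\in E_{t_*}}}{p_{x_a}(t_*)}\ \prod_{l=a+1}^b\phi_l\ \prod_{z\in\partial\gamma}\frac{\mathbf 1_{\omega_z\le g/2}}{1-e^{-g/2}} .$$

Given $\mathcal F_a$, the clocks of weight $a$ and the pairs $(\omega_y,\omega'_y)$ with $|y|>a$ are all independent. So $Z_\gamma$ is the density of a product probability measure $\mathbb Q_\gamma$ with respect to $\mathbb P(\cdot\mid\mathcal F_a)$. Under $\mathbb Q_\gamma$, each $\omega_{x_l}$ with $l>a$ is $g$ plus an exponential of mean $\nu$. The delays on $\partial\gamma$ become stochastically smaller, and those outside $\gamma\cup\partial\gamma$ keep their law.

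Call $\gamma$ *regular* if every interval $I\subseteq\{a+1,\dots,b\}$ satisfies
$$\Bigl|\sum_{l\in I}\omega_{x_l}-\mu|I|\Bigr|\le\sqrt{|I|}\,\ln^3n .$$
Since $\nu\le\ln n$, Bernstein's inequality shows that $\gamma$ is regular with $\mathbb Q_\gamma$-probability $1-O(1/n)$.

When $Z_\gamma>0$ we have $\phi_l\ge e^g/\nu\ge n^{\delta/2}$, and
$$\ln\phi_l=\kappa+(1-1/\nu)(\omega_{x_l}-\mu),\qquad\kappa=\ln n-1-\varepsilon-\ln(1-\delta)+o(1).$$
If $\gamma$ is also regular, every interval $I\subseteq\{a+1,\dots,b\}$ of length $d$ therefore satisfies
$$e^{-\varepsilon d-\sqrt d\ln^3n}\ \le\ (e/n)^d\prod_{l\in I}\phi_l\ \le\ e^{-\varepsilon d/2+\sqrt d\ln^3n}.\tag{7}$$

**Step 3: competing paths.** An *outer path* is a path disjoint from $\gamma$. Call $\gamma$ *clear* if the following two conditions hold for all $a\le i<b$.

(i) For $a\le h<i$ with $d=i-h>D$, every outer path from an upper neighbour of $x_h$ to a lower neighbour of $x_{i+1}$ has delay at most $s_d$. Here $s_d=dg/2$ if $d\le n^{\delta/4}$, and $s_d=d(\mu-\varepsilon)$ otherwise.

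(ii) Every outer path from $0\ldots0$ to a lower neighbour of $x_{i+1}$ has delay at most $s'_i=\frac25a\ln n+(i-a)(\mu-\varepsilon)$.

We claim that a fixed $\gamma$ is clear with $\mathbb P$-probability $1-O(1/n)$. Note that $\ln(b\mu)\le\mu-2\varepsilon+o(1)$.

For given $h$ and $i$, condition (i) involves at most $(d+1)!$ paths with $d$ elements. By (2), it fails with probability at most $2n^2s_d^de^{-s_d}$. For $D<d\le n^{\delta/4}$ we have $s_d^de^{-s_d}\le n^{-\delta d/5}\le n^{-5}$. For larger $d$ we have $s_d^de^{-s_d}\le e^{-\varepsilon d/2}$. The sum of the failure probabilities over $h$ and $i$ is $O(1/n)$.

Condition (ii) involves at most $(i+1)!$ paths with $i+1$ elements. As $s'_i\le i\mu$, it fails with probability at most $2n\exp(i\ln(i\mu)-s'_i)$. The exponent is convex in $i$. It equals $(-\frac1{15}+o(1))a\ln n$ at $i=a$, and is at most $-\varepsilon b/2$ at $i=b$. This proves the claim.

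Failure to be clear is an increasing event in the delays outside $\gamma$. It is therefore no more likely under $\mathbb Q_\gamma$ than under $\mathbb P(\cdot\mid\mathcal F_a)$. The first bound on $\pi$ in Step 1 now gives
$$\mathbb E\Bigl[\mathbf 1_\Omega\sum_\gamma\pi(\gamma)\,\mathbb Q_\gamma(\gamma\text{ is not clear})\Bigr]=O(1/n).\tag{8}$$

**Step 4: propagation of an error.** Suppose that $\gamma$ starts at a seed, is regular and clear, and has $Z_\gamma>0$. Put $t_i=\tau_{x_a}+\sum_{l=a+1}^i\omega_{x_l}$. We prove by induction that $x_i$ is updated at time $t_i$, and that this is the only update in ${\downarrow}x_i$ after $t_i-g$.

For $i=a$ this holds because $x_a$ is wrong at time $t_*$ and $\sigma_{x_a}\le t_*-g$. In particular $t_a>t_*$.

Assume the statement up to $i<b$, and let $z\ne x_i$ be a lower neighbour of $x_{i+1}$. Trace (3) downwards from $z$, stopping on $\gamma$ or at the bottom of the cube.

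- If we stop at $x_h$, then $\tau_z-t_h$ is at most the delay of an outer path with $d=i-h$ elements. For $d\le n^{\delta/4}$ this delay is at most $dg/2$, by (i) if $d>D$ and by the restriction on $\partial\gamma$ if $d\le D$. Also $t_i-t_h\ge dg$. For larger $d$ the delay is at most $d(\mu-\varepsilon)$, which is at most $t_i-t_h-g/2$ by regularity.
- If we reach the bottom, then $\tau_z\le s'_i$. Regularity gives $t_i\ge t_*+(i-a)(\mu-\varepsilon)-\varepsilon^{-1}\ln^6n\ge s'_i+g/2$.

In every case $\tau_z\le t_i-g/2$. So the only update strictly below $x_{i+1}$ after $t_i-g/2$ is the one at time $t_i$, and $\sigma_{x_{i+1}}=t_i$.

Since $\omega'_{x_{i+1}}\le g/4$, the clock of $x_{i+1}$ rings in $[t_i-g/4,t_i)$. This input is thus correct just before $t_i$ and becomes wrong at $t_i$. It is updated at $t_{i+1}\ge t_i+g$, which completes the induction.

By regularity, $t_b>(b-a)(\mu-\varepsilon)$. The least weight of an error never decreases, so the existence of one such path implies the event in the lemma.

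**Step 5: the second moment.** On $\Omega$, define
$$Y_1=\sum_\gamma\pi(\gamma)Z_\gamma\mathbf 1_{\gamma\text{ regular}},\qquad Y_2=\sum_\gamma\pi(\gamma)Z_\gamma\mathbf 1_{\gamma\text{ regular and clear}} .$$
Step 2 gives $\mathbb E[Y_1\mid\mathcal F_a]=1-O(1/n)$. Furthermore,
$$\mathbb E[Y_1^2\mid\mathcal F_a]\le\sum_\gamma\pi(\gamma)\sum_{\gamma'}\pi(\gamma')\,\mathbb E_{\mathbb Q_\gamma}\bigl[\mathbf 1_{\gamma\text{ regular}}\,Z_{\gamma'}\bigr].$$

Fix $\gamma$. The factors of $Z_{\gamma'}$ at inputs outside $\gamma\cup\partial\gamma$ integrate to 1. Hence the paths $\gamma'$ for which $\gamma'\cup\partial\gamma'$ misses $\gamma\cup\partial\gamma$ contribute at most 1 to the inner sum.

For any other $\gamma'=(x'_a,\dots,x'_b)$, let $j$ be the largest weight at which these two sets meet, and write
$$J=\{l<j:x'_l=x_l\}\cup\{j\}=\{i_1<\dots<i_r=j\}.$$
Put $\phi_a=ne^{t_*}$. The factors at the shared inputs are of three kinds.

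- An input on both paths, of weight $l$, contributes at most $\phi_l$.
- An input on one path and in the set $\partial$ of the other contributes 0.
- The $O(j)$ inputs of $\partial\gamma\cap\partial\gamma'$ together contribute $e^{o(j)}$.

Since $\phi_j\ge1$, their product is at most $e^{o(j)}\prod_{l\in J}\phi_l$.

The inputs $x_j$ and $x'_j$ are within distance $2D+2$, which leaves $n^{O(1)}$ choices for $x'_j$. By the second bound on $\pi$ in Step 1, and because $j\ge a$, the paths with a given $J$ have $\pi$-mass at most
$$e^{o(j)}\,i_1!\,(i_2-i_1)!\cdots(i_r-i_{r-1})!\,\frac{(n-j)!}{n!}.$$

We now sum over $J$ for fixed $i=i_1$ and $j$, pointwise on the event that $\gamma$ is regular and $Z_\gamma>0$. Compare with the term $J=\{i,i+1,\dots,j\}$. Omitting a maximal interval $I$ of $d$ interior indices multiplies the bound by $(d+1)!/\prod_{l\in I}\phi_l$.

For $d\le n^{\delta/4}$ this ratio is at most $(2n^{-\delta/4})^d$, since $\phi_l\ge n^{\delta/2}$. For larger $d$ it is at most $e^{-\varepsilon d/2}$, by (7), Stirling's formula and $d\le e^{-3\varepsilon}n$. These bounds have sum $o(1)$ over $d\ge1$. Each index is followed by at most one omitted interval, so summing over $J$ costs a factor $(1+o(1))^{j-i}=e^{o(j)}$.

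Using (7) and $(n-j)!/n!\le(e/n)^j$, the total for the pair $(i,j)$ is at most
$$e^{o(j)}\,i!\,(e/n)^j\prod_{l=i}^j\phi_l\ \le\ e^{o(j)}\,\phi_i\,(i/n)^i\,e^{-\varepsilon(j-i)/2}.$$
If $i>a$, then $\phi_i=e^{o(j)}$ by (7), and $(i/n)^i\le e^{-3\varepsilon i}$. If $i=a$, then $\phi_a(a/n)^a=n^{-a/6+o(a)}\le e^{-3\varepsilon a}$. The total for each pair is therefore at most $e^{-\varepsilon j/4}$, and
$$\mathbb E[Y_1^2\mid\mathcal F_a]\le1+n^2e^{-\varepsilon a/4}.$$

Chebyshev's inequality gives $\mathbb P(\Omega,\ Y_1\le\frac12)=O(1/n)$. By (8) and Markov's inequality, $\mathbb P(\Omega,\ Y_1-Y_2\ge\frac12)=O(1/n)$. Hence, with probability $1-O(n^{-1/4})$, the event $\Omega$ holds and $Y_2>0$. There is then a path to which Step 4 applies. ∎
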